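\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\LW}{\widehat{\bm{\Sigma}}_{LW}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Ph}{\widehat{\bm{\Phi}}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\Xb}{\overline{\mathbf{X}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
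\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\title{An elementary proof of the local power formula\\ for the decomposite $T^{2}$-test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Tsai and Tsai (2024) gave the asymptotic local power of the Hotelling type test built on the Ledoit--Wolf estimator, assuming that the matrix of sample eigenvectors converges. We give a short proof that uses no limit theorem of random matrix theory. The estimator always lies within factors $(1\pm\sqrt{p/n})^{2}$ of the sample covariance matrix, and the eigenvector assumption forces $p^{2}/n\to0$. The statistic is therefore a noncentral chi-square variable up to a negligible error, and the classical central limit theorem gives its power. This power agrees with the formula of Tsai and Tsai for all local alternatives exactly when an eigenvalue consistency property, which they quote as known, holds. An example shows that the property has to be assumed.
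\end{quotation}

\section{Introduction}

Consider a random sample $\mathbf{X}_1,\ldots,\mathbf{X}_n$ from $N_p(\bm\mu,\Sig)$, with $\Sig$ positive definite and unknown, and the testing problem
\begin{equation}
H_0:\bm\mu=\mathbf 0\quad\text{versus}\quad H_1:\bm\mu\neq\mathbf 0 ,
\end{equation}
where $p<n$ and both are large. Write $\Xb$ for the sample mean and $\bS$ for the sample covariance matrix with divisor $n-1$. The classical statistic is Hotelling's
\begin{equation}
T^2=n\Xb^\top\bS^{-1}\Xb .
\end{equation}

Bai and Saranadasa [1] quantified the loss of power of $T^2$ when $p$ is proportional to $n$, and replaced $\bS$ by the identity. Chen et al.\ [2] and Li et al.\ [10] used $\bS+\lambda\bI$, and Li, Aue and Paul [9] used more general functions of $\bS$. Ledoit and Wolf [7], [8], building on Ledoit and P\'ech\'e [6], constructed a nonlinear shrinkage estimator $\LW$. Tsai and Tsai [15] substituted it for $\bS$ and called the result the decomposite $T^2$-test. Robinson et al.\ [13] and Robinson and Latimer [12] studied related tests based on kernel shrinkage estimators.

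The main result of [15], its Theorem~3, is the local power formula (\ref{eq:TT}) below. We prove it from two elementary lemmas and the central limit theorem for i.i.d.\ variables. Two points about the statement should be made at the outset.

First, the theorem assumes that the sample eigenvector matrix converges in the weak topology to an orthogonal matrix. The dimension grows, so this needs a definition, which is condition (E) below. Section~4.1 shows that two weaker readings make the formula false. We prove that (E) implies $p^2/n\to0$. Thus the theorem has content, but none when $p/n$ has a positive limit.

Second, the formula as printed is false without a further premise. The derivation in [15] quotes as known that the shrunken eigenvalues all approach their oracle values, which is condition (C) below. We find the limiting power under the printed assumptions alone, deduce the printed formula under (C), and show that (C) is necessary. So the theorem is proved on the whole range where it is true.

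Section~2 defines the estimator and bounds it. Section~3 contains the rest of the proof. Section~4, which the proof does not use, discusses the conditions and the earlier arguments, and Section~5 concludes.

\section{The orthogonally equivariant estimator}

Write $\bS=\bU\Lam\bU^\top$ and $\Sig=\bV\Gam\bV^\top$. The eigenvalues are $\lambda_1\le\cdots\le\lambda_p$ and $\gamma_1\le\cdots\le\gamma_p$, and the eigenvectors are the columns $\bu_i$ and $\bv_i$. The $\lambda_i$ are almost surely positive and distinct. Put $c_n=p/n$. As in [15], the data are normal throughout, and the assumptions are the following.

\begin{itemize}
\item[A1.] The standardized observations have i.i.d.\ entries with bounded twelfth moment.
\item[A2.] $n,p\to\infty$ and $c_n\to c\in[0,1)$.
\item[A3.] $\Sig$ is positive definite and $\|\Sig\|=O(p^{1/2})$.
\item[A4.] The empirical distribution of $\gamma_1,\ldots,\gamma_p$ converges weakly to a law $H$ supported in $[h_1,h_2]\subset(0,\infty)$.
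\end{itemize}
Normality implies A1, and we shall not need the norm bound in A3.

Let $K$ be a probability law on $[0,\infty)$ and $0<y<1$. For $z$ in the upper half-plane $\mathcal C^+$, the Mar\v{c}enko--Pastur equation
\begin{equation}\label{eq:MP}
z=-\frac1s+y\int\frac{t}{1+ts}\,dK(t)
\end{equation}
has a unique solution $s\in\mathcal C^+$. The function $m_{K,y}$ defined by
\begin{equation}\label{eq:m}
yz\,m_{K,y}(z)=1-y+zs
\end{equation}
is the Stieltjes transform of a law $F_{K,y}$, and it has a limit $\check m_{K,y}(x)$ as $z$ tends to any real $x\ne0$. See Silverstein and Choi [14], or [7, Section~2.2]. These facts serve only to define the estimator, which is
\begin{equation}\label{eq:LW}
\LW=\bU\Ph\bU^\top,\qquad \Ph=\diag(\widehat\phi_i),\qquad
\widehat\phi_i=\frac{\lambda_i}{1-c_n-2c_n\lambda_i\operatorname{Re}\check m_{\widehat H,c_n}(\lambda_i)} .
\end{equation}
Here $\widehat H$ is an estimate of $H$ computed from $\Lam$. Ledoit and Wolf make a particular choice of $\widehat H$. For us it may be any probability law on $[0,\infty)$ depending measurably on $\bS$.

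\begin{lemma}\label{lem:bound}
For every $\widehat H$ and every $i$,
\[
(1-\sqrt{c_n})^2\le\lambda_i/\widehat\phi_i\le(1+\sqrt{c_n})^2 .
\]
Equivalently, $(1-\sqrt{c_n})^2\,\bS^{-1}\le\LW^{-1}\le(1+\sqrt{c_n})^2\,\bS^{-1}$ as quadratic forms.
\end{lemma}

\begin{proof}
Put $g(t)=ts/(1+ts)$. Multiplying (\ref{eq:MP}) by $s$, and separately taking its imaginary part, gives
\[
1+zs=y\int g\,dK,\qquad
0<\operatorname{Im}z=\frac{\operatorname{Im}s}{|s|^2}\Bigl(1-y\int|g|^2\,dK\Bigr).
\]
Thus $y\int|g|^2dK<1$, a standard inequality (see [14]), and Cauchy--Schwarz gives $|1+zs|\le\sqrt y$. By (\ref{eq:m}),
\[
1-y-2yz\,m_{K,y}(z)=1+y-2(1+zs),
\]
and the real part of this lies between $1+y-2\sqrt y$ and $1+y+2\sqrt y$. Take $K=\widehat H$ and $y=c_n$, and let $z\to\lambda_i$.
\end{proof}

\section{Main results}

\subsection{The statistic $T_N^2$ and the eigenvector assumption}

The decomposite statistic is $T_N^2=n\Xb^\top\LW^{-1}\Xb$. Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and let $\Phi(-z_\alpha)=\alpha$. The test rejects when
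\begin{equation}\label{eq:test}
T_N^2\ge k_n=\E_0T_N^2+z_\alpha(\Var_0T_N^2)^{1/2},
\end{equation}
where the mean and variance are taken under $H_0$. Let $\pi_n(\del)$ be its power against
\begin{equation}\label{eq:alt}
H_{1n}:\bm\mu=n^{-1/2}p^{1/4}\del,\qquad \Delta=\del^\top\Sig^{-1}\del=O(1).
\end{equation}
The choice $\del=\mathbf 0$ is allowed.

The eigenvector assumption of [15] is that $\bU$ converges almost surely, in the weak topology, to a nonrandom $p\times p$ orthogonal matrix $\bV_1=(\bw_1,\ldots,\bw_p)$. We test this convergence on unit vectors of $\mathbb R^p$, and we need it only in probability:
\begin{itemize}
\item[(E)] $\bx^\top(\bU-\bV_1)\by\to0$ in probability, for all nonrandom sequences of unit vectors $\bx,\by\in\mathbb R^p$.
\end{itemize}

Let $q_i$ be the $i/p$ quantile of $F_{H,c}$. The oracle eigenvalues of [15] are
\[
\gamma_i^*=\frac{q_i}{1-c-2cq_i\operatorname{Re}\check m_{H,c}(q_i)},\qquad \Gam^*=\diag(\gamma_i^*).
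\]
For $c=0$ this means $F_{H,0}=H$ and $\gamma_i^*=q_i\in[h_1,h_2]$. The consistency property quoted in [15, Section~3.2], and used there for all $i$ at once, is
\begin{itemize}
\item[(C)] $\max_i|\widehat\phi_i/\gamma_i^*-1|\to0$ in probability.
\end{itemize}

Put $\bP_0=\bV_1\Gam^{*-1}\bV_1^\top$ and $T_0^2=n\Xb^\top\bP_0\Xb$. Let $\psi_1\le\cdots\le\psi_p$ be the eigenvalues of $\Sig^{1/2}\bP_0\Sig^{1/2}$, and let $\beta_1,\ldots,\beta_p$ be the coordinates of $\Sig^{-1/2}\del$ in a corresponding orthonormal eigenbasis. Then $\sum\beta_i^2=\Delta$ and $\sum\psi_i\beta_i^2=\del^\top\bP_0\del$. The formula to be proved is
\begin{equation}\label{eq:TT}
\pi_n(\del)=\Phi\Bigl(-z_\alpha+(2d)^{-1/2}\sum_{i=1}^p\psi_i\beta_i^2\Bigr)+o(1),
\qquad d=\lim\frac1p\sum_{i=1}^p\psi_i^2\in(0,\infty).
\end{equation}

Under A4 many population eigenvalues are within $O(1/p)$ of a neighbour. Telling their eigenvectors apart takes many more than $p^2$ observations. The next lemma makes this precise by the two-point method of Le Cam [5].

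\begin{lemma}\label{lem:rate}
Under A2, A4 and (E), $p^2/n\to0$. In particular $c=0$.
\end{lemma}

\begin{proof}
The law of $\bS$ does not depend on $\bm\mu$, so take $\bm\mu=\mathbf 0$. Apply (E) with $\bx=\bw_i$ and $\by=\be_i$, the $i$th coordinate vector, where $i$ minimizes $\E(\bw_i^\top\bu_i)^2$. By bounded convergence,
\[
\varepsilon_n=1-\frac1p\sum_{i=1}^p\E(\bw_i^\top\bu_i)^2\to0 .
\]

Conjugation by the reflection $\bI-2\bv_j\bv_j^\top$ preserves the law of $\bS$, so this reflection commutes with $\E\bu_i\bu_i^\top$. Hence $\bv_1,\ldots,\bv_p$ are eigenvectors of $\E\bu_i\bu_i^\top$, with eigenvalues $\omega_{ij}=\E(\bv_j^\top\bu_i)^2$, and so $\max_j\omega_{ij}\ge\E(\bw_i^\top\bu_i)^2$. By Markov's inequality, at least $3p/4$ rows of $(\omega_{ij})$ contain an entry of size at least $1-4\varepsilon_n$. Each column sums to one, so for large $n$ these entries lie in distinct columns. By A4, at least $p/2+1$ of these columns $j$ eventually have $\gamma_j\in[h_1/2,2h_2]$, and two of those eigenvalues differ by at most $4h_2/p$. We obtain indices $i$ and $j\neq k$ with
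\[
\omega_{ij}\ge1-4\varepsilon_n,\qquad
r=\frac{|\gamma_j-\gamma_k|}{\gamma_j+\gamma_k}\le\frac{4h_2}{h_1p}.
\]

Let $P$ be the law of the sample, and let $P'$ be its image under the reflection that exchanges $\bv_j$ and $\bv_k$. For the event $A=\{(\bv_j^\top\bu_i)^2>1/2\}$,
\[
P'(A)=P\{(\bv_k^\top\bu_i)^2>1/2\}\le P(A^c)\le8\varepsilon_n .
\]
The Hellinger affinity of $N(0,a)$ and $N(0,b)$ is $\{2\sqrt{ab}/(a+b)\}^{1/2}$. In the basis $\bV$, the laws $P$ and $P'$ are products that differ only by exchanging the variances $\gamma_j$ and $\gamma_k$ in each observation. Cauchy--Schwarz on $A$ and on $A^c$ therefore gives
\[
(1-r^2)^{n/2}=\int\sqrt{dP\,dP'}\le\sqrt{P'(A)}+\sqrt{P(A^c)}\to0 .
\]
Since $r=O(1/p)$, this forces $n/p^2\to\infty$.
\end{proof}

\subsection{A chi-square statistic equivalent to $T_N^2$}

Let $Q=n\Xb^\top\Sig^{-1}\Xb$ and $\bm\xi=\sqrt n\,\Sig^{-1/2}(\Xb-\bm\mu)\sim N_p(\mathbf 0,\bI)$. Under (\ref{eq:alt}),
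\begin{equation}\label{eq:Q}
Q=\bm\xi^\top\bm\xi+2p^{1/4}\bm\xi^\top\Sig^{-1/2}\del+p^{1/2}\Delta .
\end{equation}
The middle term has second moment $4p^{1/2}\Delta=o(p)$. Writing $\|Y\|_2=(\E Y^2)^{1/2}$, we have $\|Q\|_2=O(p)$.

We use one classical fact about the Wishart law (Muirhead [11, Theorem~3.2.12]): the variable $(n-1)Q/T^2$ has the $\chi^2_{n-p}$ law and is independent of $\Xb$.

\begin{theorem}\label{thm:equiv}
Under A1--A4, (E) and (\ref{eq:alt}), $\|T_N^2-Q\|_2=o(\sqrt p)$.
\end{theorem}

\begin{proof}
The ratio $R=T^2/Q$ is independent of $Q$, and the moments of the inverse chi-square law give
\[
\E R=\frac{n-1}{n-p-2},\qquad \Var R=\frac{2(\E R)^2}{n-p-4}.
\]
Hence $\|R-1\|_2=O(\sqrt{c_n})$. Lemma~\ref{lem:bound} gives $|T_N^2-T^2|\le3\sqrt{c_n}\,T^2$. Therefore
\[
\|T_N^2-Q\|_2\le\bigl(3\sqrt{c_n}\,\|R\|_2+\|R-1\|_2\bigr)\|Q\|_2
=O\bigl(\sqrt p\,\sqrt{p^2/n}\bigr),
\]
and Lemma~\ref{lem:rate} finishes the proof.
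\end{proof}

\subsection{The asymptotic power of $T_N^2$}

\begin{theorem}\label{thm:main}
Assume A1--A4, (E) and (\ref{eq:alt}).
\begin{itemize}
\item[(a)] $\pi_n(\del)=\Phi(-z_\alpha+\Delta/\sqrt2)+o(1)$.
\item[(b)] If (C) holds, then $\max_i|\psi_i-1|\to0$, and (\ref{eq:TT}) holds with $d=1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:equiv} and (\ref{eq:Q}),
\begin{equation}\label{eq:clt}
\frac{T_N^2-p}{\sqrt{2p}}-\frac{\Delta}{\sqrt2}=\frac{\bm\xi^\top\bm\xi-p}{\sqrt{2p}}+\rho_n,
\qquad\|\rho_n\|_2\to0 .
\end{equation}
The first term on the right has mean $0$ and variance $1$. Taking $\del=\mathbf 0$ therefore shows that $(k_n-p)/\sqrt{2p}\to z_\alpha$. By the central limit theorem, the distribution function of the right side converges to $\Phi$, and the convergence is uniform because $\Phi$ is continuous. This proves (a).

(b) For sequences of positive definite matrices, write $\mathbf A\simeq\mathbf B$ if
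\[
\sup_{\bx\ne\mathbf 0}\Bigl|\frac{\bx^\top\mathbf A\bx}{\bx^\top\mathbf B\bx}-1\Bigr|\to0\quad\text{in probability}.
\]
This is an equivalence relation, and it is preserved by inversion. For $\bW=\Sig^{-1/2}\bS\Sig^{-1/2}$, summing the variances of the entries gives $\E\tr\{(\bW-\bI)^2\}=p(p+1)/(n-1)$, which tends to zero by Lemma~\ref{lem:rate}. This, Lemma~\ref{lem:bound} and (C) give in turn
\begin{equation}\label{eq:chain}
\Sig^{-1}\simeq\bS^{-1}\simeq\LW^{-1}\simeq\bU\Gam^{*-1}\bU^\top .
\end{equation}
For nonrandom unit vectors $\bx$, condition (E) gives
\[
\|\bU^\top\bx-\bV_1^\top\bx\|^2=2\bx^\top(\bV_1-\bU)\bV_1^\top\bx\to0\quad\text{in probability}.
\]
As $c=0$, every $\gamma_i^*$ lies in $[h_1,h_2]$. Hence $\bx^\top\bU\Gam^{*-1}\bU^\top\bx/\bx^\top\bP_0\bx\to1$ in probability. By (\ref{eq:chain}), the nonrandom ratio $\bx^\top\bP_0\bx/\bx^\top\Sig^{-1}\bx$ tends to $1$. Choosing $\bx$ to minimize this ratio, and then to maximize it, gives $\psi_1\to1$ and $\psi_p\to1$. So $d=1$ and $\sum\psi_i\beta_i^2=\Delta+o(1)$, and (a) becomes (\ref{eq:TT}).
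\end{proof}

This completes the proof of the power formula. Theorem~2 of [15], on which the original argument rests, now follows as well.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(b), the standardized versions of $T_N^2$ and $T_0^2$ differ by a term that tends to zero in mean square.
\end{corollary}

\begin{proof}
We have $T_0^2-Q=\sum(\psi_i-1)(\zeta_i+p^{1/4}\beta_i)^2$ with independent standard normal $\zeta_i$. Its variance is $\sum(\psi_i-1)^2(2+4p^{1/2}\beta_i^2)=o(p)$. Also $\Var(T_N^2-Q)=o(p)$ by Theorem~\ref{thm:equiv}, while $\Var Q\sim2p$.
\end{proof}

\begin{remark}
By (\ref{eq:clt}), the exact upper $\alpha$ point of $T_N^2$ under $H_0$ is $p+(z_\alpha+o(1))\sqrt{2p}$. So Theorem~\ref{thm:main} also holds with this critical value, and with the explicit one $p+z_\alpha\sqrt{2p}$. The proof of (a) applies equally to $T^2$. Under (E), therefore, the decomposite test and Hotelling's test have the same local power.
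\end{remark}

\section{The comparison of conditions and proofs}

\subsection{The role of (C) and (E)}

\begin{proposition}
Assume A1--A4 and (E). If (\ref{eq:TT}) holds for every sequence (\ref{eq:alt}), then (C) holds.
\end{proposition}

\begin{proof}
Choose $\del$ so that $(\beta_1,\ldots,\beta_p)^\top$ is $\be_1$, and then $\be_p$. Comparing (\ref{eq:TT}) with Theorem~\ref{thm:main}(a) gives $\psi_1,\psi_p\to\sqrt d$, that is, $\bP_0\simeq\sqrt d\,\Sig^{-1}$. By the min-max principle, $\simeq$ passes to ordered eigenvalues, so $\Gam\simeq\sqrt d\,\Gam^*$. Both $\Gam$ and $\Gam^*$ have limiting spectral law $H$, which forces $d=1$. The first two relations in (\ref{eq:chain}) did not use (C), and they give $\Ph\simeq\Lam\simeq\Gam$. Hence $\Ph\simeq\Gam^*$, which is (C).
\end{proof}

For examples, let $n=p^7$ and $\Sig=\diag(\gamma_1,\ldots,\gamma_p)$, where $\gamma_i=1+i/p$ for $i\ge2$ and $\gamma_1$ is either $1+1/p$ or $1/2$. Then A1--A4 hold, $H$ is uniform on $[1,2]$, and $\gamma_i^*=1+i/p$.

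We check (E) by the usual perturbation bound (compare Davis and Kahan [4]). Let $\eta$ be the operator norm of $\bS-\Sig$, so that $\E\eta^2\le4p(p+1)/(n-1)$. Choose signs with $\be_i^\top\bu_i\ge0$. Weyl's inequality gives $|\lambda_i-\gamma_i|\le\eta$, whence $\|(\Sig-\gamma_i\bI)\bu_i\|\le2\eta$. All gaps between the $\gamma_i$ are at least $1/p$, so
\[
\|\bu_i-\be_i\|^2\le2\{1-(\be_i^\top\bu_i)^2\}\le8p^2\eta^2 .
\]
Thus $\E\sum_i\|\bu_i-\be_i\|^2=O(p^{-2})$, which is summable in $p$. Hence $\bU-\bI\to\mathbf 0$ almost surely, even in the unscaled Frobenius norm.

\medskip
{\bf Case 1.} Take $\gamma_1=1+1/p$ and $\bV_1=\bI$. Then $\Ph\simeq\Gam=\Gam^*$, so (E) and (C) both hold. Theorem~\ref{thm:main} is not vacuous.

\medskip
{\bf Case 2.} Take $\gamma_1=1/2$, $\bV_1=\bI$ and $\del=\be_1$. Then $\Delta=2$, $d=1$ and $\sum\psi_i\beta_i^2\to1$. The power tends to $\Phi(-z_\alpha+\sqrt2)$, whereas (\ref{eq:TT}) gives $\Phi(-z_\alpha+1/\sqrt2)$. So the printed assumptions do not imply (\ref{eq:TT}), even with norm convergence of $\bU$.

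\medskip
{\bf Case 3.} Keep the model of Case~1 and take $\del=\be_1$. Then (C) holds and the power tends to $\Phi(-z_\alpha+1/\sqrt2)$.

Let $\bV_1$ be $\bI$ with its last $\lfloor p/2\rfloor$ columns in reverse order. Then $\bU-\bV_1$ tends to zero on every fixed finitely supported vector, and $\sum\psi_i\beta_i^2\to1$. But
\[
d=\frac12+\int_{1/2}^1\Bigl(\frac{1+t}{5/2-t}\Bigr)^2dt>1,
\]
so (\ref{eq:TT}) fails. Next let $\bV_1$ be $\bI$ with its first and last columns exchanged. Then $p^{-1}\sum_i\|\bu_i-\bw_i\|^2\to0$ and $d=1$, but $\sum\psi_i\beta_i^2=1/2$, so (\ref{eq:TT}) fails again. Neither of these weaker kinds of convergence can replace (E).

\subsection{The case $c\in(0,1)$}

By Lemma~\ref{lem:rate}, condition (E) fails when $c>0$. The proof used only $\varepsilon_n\to0$, so the consistency of $\bU$ asserted in [16, Theorem~4.1] cannot hold even on average over the columns. Nevertheless, a conditional form of (\ref{eq:TT}) holds for every $c<1$, with $\LW^{-1}$ in place of $\bP_0$. The idea of applying the Berry--Esseen theorem given $\bS$ appears in Robinson et al.\ [13]. Lemma~\ref{lem:bound} supplies the bounds that it requires.

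\begin{proposition}\label{prop:cond}
Let $\widehat\psi_i$ be the eigenvalues of $\mathbf B=\Sig^{1/2}\LW^{-1}\Sig^{1/2}$, and put $\widehat d=p^{-1}\sum\widehat\psi_i^{\,2}$. Under A2 and (\ref{eq:alt}), for any positive definite $\Sig$,
\[
P\Bigl\{T_N^2\ge\sum_i\widehat\psi_i+z_\alpha(2p\widehat d\,)^{1/2}\Bigm|\bS\Bigr\}
=\Phi\bigl(-z_\alpha+(2\widehat d\,)^{-1/2}\del^\top\LW^{-1}\del\bigr)+o_P(1).
\]
\end{proposition}

\begin{proof}
For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix all lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek [3, Theorem~II.13]). Apply this to $\bW$, with $N=n-1$ and $t=n^{1/4}$. By Lemma~\ref{lem:bound}, $\mathbf B$ lies between the matrices $(1\pm\sqrt{c_n})^2\bW^{-1}$. So for some constant $L$, all $\widehat\psi_i$ lie in $[1/L,L]$ with probability tending to one. Condition on such an $\bS$, which is independent of $\bm\xi$, and write
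\[
T_N^2=\bm\xi^\top\mathbf B\bm\xi+2p^{1/4}\bm\xi^\top\mathbf B\Sig^{-1/2}\del+p^{1/2}\del^\top\LW^{-1}\del .
\]
The first term is a sum of independent $\chi_1^2$ variables with weights $\widehat\psi_i$. By the Berry--Esseen theorem, its distribution function is uniformly within $O(p^{-1/2})$ of that of $N(\sum\widehat\psi_i,2p\widehat d\,)$. The second term has second moment at most $4L^2p^{1/2}\Delta=o(p)$, so it is negligible.
\end{proof}

The critical value in Proposition~\ref{prop:cond} is random and involves $\Sig$. We make no claim about the test (\ref{eq:test}) when $c>0$.

\subsection{The earlier arguments}

The argument of [15] starts from the consistency theory of Ledoit and Wolf [7], which rests on the Mar\v{c}enko--Pastur theorem and on consistent estimation of $H$. It then treats $\Ph^{-1}-\Gam^{*-1}$ as a multiple of the identity, replaces $\bU$ by $\bV_1$, and applies a normal approximation to a weighted sum of noncentral chi-square variables. The two replacements are made without error bounds on the scale $\sqrt p$ of the fluctuations. The results of [2], [9], [10] and [12] concern other statistics with $c>0$. They use resolvent asymptotics or, in [12], local laws.

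In the proof above, Lemma~\ref{lem:bound} removes the need to know anything about $\widehat H$. Lemma~\ref{lem:rate} gives exactly the rate at which that bound is good enough. The only central limit theorem needed is the one for $\chi^2_p$.

\section{Conclusion and future study}

Under the assumptions of Tsai and Tsai, the decomposite $T^2$-test has asymptotic local power $\Phi(-z_\alpha+\del^\top\Sig^{-1}\del/\sqrt2)$. Their formula gives this value for all local alternatives if and only if (C) holds. Their eigenvector assumption confines the result to $p^2/n\to0$.

For $c\in(0,1)$, passing from Proposition~\ref{prop:cond} to a nonrandom critical value requires control of the fluctuations of $\tr(\LW^{-1}\Sig)$ on the scale $\sqrt p$. These depend on the particular estimate $\widehat H$, and we leave them for future study.

\section*{References}
\begin{enumerate}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\em Statistica Sinica} 6, 311--329.
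\item Chen, L.S., Paul, D., Prentice, R.L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. {\em J. Amer. Statist. Assoc.} 106, 1345--1360.
\item Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland, Amsterdam.
\item Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. {\em SIAM J. Numer. Anal.} 7, 1--46.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\em Ann. Statist.} 1, 38--53.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. {\em Probab. Theory Relat. Fields} 151, 233--264.
\item Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. {\em Ann. Statist.} 40, 1024--1060.
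\item Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. {\em Bernoulli} 24, 3791--3832.
\item Li, H., Aue, A. and Paul, D. (2018). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. arXiv:1810.02043.
\item Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. {\em Ann. Statist.} 48, 1815--1847.
\item Muirhead, R.J. (1982). {\em Aspects of Multivariate Statistical Theory}. Wiley, New York.
\item Robinson, B.D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
\item Robinson, B.D., Malinas, R., Latimer, V., Morrison, B.B. and Hero, A.O. (2022). An improvement on the Hotelling $T^2$ test using the Ledoit--Wolf nonlinear shrinkage estimator. arXiv:2202.12725.
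\item Silverstein, J.W. and Choi, S.I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\em J. Multivariate Anal.} 54, 295--309.
\item Tsai, C.-H. and Tsai, M.-T. (2024). The decomposite $T^2$-test when the dimension is large. arXiv:2403.01516.
\item Tsai, M.-T. and Tsai, C.-H. (2024). On the consistent estimators of the population covariance matrix and its reparameterizations. arXiv:2405.11246.
\end{enumerate}

\end{document}
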